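# Tight Memory Bounds for Choice Set Optimization Under Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding alternatives to a choice set can bring a group's preferences together, drive them apart, or favor one item. Tomlinson and Benson (2020) approximate these three goals to additive error $\varepsilon$ by scanning the alternatives while maintaining a table. For $n$ multinomial logit individuals the table grows like $\varepsilon^{-n}$, and under nested logit its exponent also grows with the number of nests. We determine how much memory a scan needs in order to estimate the optimum, for a fixed number of individuals and nests. Up to logarithmic factors, disagreement needs $\varepsilon^{-(n-1)/2}$ bits under both models. Agreement needs $\varepsilon^{-(n-1)}$ bits under multinomial logit and $\varepsilon^{-n}$ under nested logit, where promotion needs $\varepsilon^{-(n-1)}$. The lower bounds are unconditional and allow randomization and any constant number of passes. When each individual places all new alternatives in one nest, as in multinomial logit, we attain the same exponents in running time. Lowering any of these running-time exponents would beat Bellman's algorithm for Subset Sum by a power of the target.

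## 1. Accuracy and the cost of optimizing choice sets

A group's opinions about a few core options depend on what else is on offer. Tomlinson and Benson (2020) turned this observation into three optimization problems. One adds alternatives to a choice set so as to minimize disagreement (AGREEMENT), maximize it (DISAGREEMENT), or make a target item the favorite of as many people as possible (PROMOTION). They proved these problems NP-hard and found restricted models in which only PROMOTION becomes tractable.

They also gave one approximation algorithm for all three. It reads the alternatives in order and keeps one candidate set in each cell of a table. For $n$ individuals and error $\varepsilon$, the table grows like $\varepsilon^{-n}$ under the multinomial logit (MNL) model. Under nested logit (NL), with $p$ nests of alternatives per individual, it grows like $\varepsilon^{-np}$. This treatment does not distinguish the three objectives.

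Here we show that their costs differ. For fixed $n\ge2$ and $p\ge1$, estimating the optimum in one pass takes $\varepsilon^{-\kappa}$ bits of memory, up to logarithmic factors, with $\kappa$ as in Table 1.

**Table 1.** The exponent of $1/\varepsilon$. PROMOTION is trivial under MNL.

| Model | Problem | Tomlinson and Benson | Optimal memory exponent $\kappa$ |
|---|---|---|---|
| MNL | AGREEMENT | $n$ | $n-1$ |
| MNL | DISAGREEMENT | $n$ | $(n-1)/2$ |
| NL | AGREEMENT | $np$ | $n$ |
| NL | DISAGREEMENT | $np$ | $(n-1)/2$ |
| NL | PROMOTION | $np$ | $n-1$ |

Thus, under MNL, dividing a group takes only the square root of the memory needed to unite it. Under NL, dividing a group is also cheaper than promoting an item, in contrast to the ordering suggested by exact optimization in restricted models.

We first prove the lower bounds, which need only two core items and no complexity assumption (Theorem 1). The same constructions give instances with $O(\log(1/\varepsilon))$ alternatives on which a scan cannot discard any candidate set (Theorem 2). They also give a reduction from Subset Sum that applies to algorithms of any kind (Theorem 3). We then match the memory bounds (Theorem 4). For $p=1$, we also find solutions in time $\varepsilon^{-\kappa}$ times a polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 5).

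### 1.1 Related work

The closest work is that of Tomlinson and Benson (2020), and we know of no published improvement to their exponents. Our DISAGREEMENT construction extends their two-person reduction, and our NL constructions use the trees from their PROMOTION reduction. Related approximation schemes exist for sums of ratios (Mittal and Schulz, 2013) and mixed logit assortment optimization (Désir et al., 2022).

Our algorithms draw on several known ideas. Saving one dimension through monotonicity is standard for approximate Pareto sets (Papadimitriou and Yannakakis, 2000). The exponent $(n-1)/2$ is familiar from the approximation of convex bodies (Dudley, 1974) and from $\varepsilon$-kernels (Agarwal et al., 2004), which preserve linear objectives. Disagreement is neither convex, smooth, nor coordinatewise monotone, so the work lies in showing that these savings are available. We also use merge-and-reduce (Bentley and Saxe, 1980; Agarwal et al., 2004) and distance transforms (Felzenszwalb and Huttenlocher, 2012).

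Deriving memory bounds from set disjointness follows Alon et al. (1999). Splitting Subset Sum into digits follows Jansen and Rohwedder (2019) and Bringmann et al. (2026). Their time bounds, like that of Abboud et al. (2019), assume the Strong Exponential Time Hypothesis. A subexponential algorithm for 3-SAT has since been announced (Anthropic, 2026; see MIT Hardness Group et al., 2026), and we do not use that hypothesis.

## 2. Background and preliminaries

There are individuals $A=\{1,\dots,n\}$, a choice set $C$ of $k$ items, and a set $\overline C$ of $m\ge2$ alternatives. We treat $n\ge2$ as a constant and assume $0<\varepsilon\le1/2$. The all-ones vector is $\mathbf 1$, and unmarked norms are Euclidean.

**Choice models.** We use the tree-based NL model of Tomlinson and Benson (2020). Each individual has a rooted tree whose leaves are the items. Every non-root node has a *weight*, the exponential of its utility, which we take to be an integer in $[1,W]$. Given a set of items, the individual deletes all nodes that lead to none of them. They then walk down from the root, choosing among children with probability proportional to weight.

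In each tree, at most $p$ nodes have an alternative as a child, where $p$ is a constant. MNL is the special case in which every item is a child of the root, so it has $p=1$.

**Objectives.** For $Z\subseteq\overline C$, let $P_{ax}(Z)$ be the probability that $a$ chooses $x$ from $C\cup Z$. AGREEMENT minimizes, and DISAGREEMENT maximizes,
$$D(Z)=\sum_{a<b}\ \sum_{x\in C}|P_{ax}(Z)-P_{bx}(Z)|.$$
An *$\varepsilon$-estimate* is a number within $\varepsilon$ of the optimum. An *$\varepsilon$-approximate solution* is a set whose value is within $\varepsilon$ of the optimum.

PROMOTION maximizes the number of individuals whose *favorite* is a given $x^*\in C$, meaning that $P_{ax^*}>P_{ax}$ for all other $x\in C$. The item is an *$\varepsilon$-favorite* if $P_{ax^*}+\varepsilon\ge P_{ax}$ for all $x\in C$. As in the original paper, a solution is $\varepsilon$-approximate if its number of $\varepsilon$-favorites is at least the optimum. An $\varepsilon$-estimate is an integer between the optimum and the largest attainable number of $\varepsilon$-favorites.

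**Scanning algorithms.** A scanning algorithm knows $m$, $W$, $\varepsilon$ and the *base*, which consists of the weighted trees without the alternatives. In each pass, the alternatives arrive one at a time, each with its $n$ parents and $n$ weights. The algorithm's *memory* is the number of bits that it carries from one arrival to the next. These bits may encode anything.

## 3. Hardness results

Each lower bound makes a group test several equations at once.

**Definition 1.** A *vector instance* consists of an integer $T\geq 1$ and vectors $v_1,\dots,v_m\in\{1,\dots,T\}^r$. Write $\xi_z=v_z/T$ and $\xi(Z)=\sum_{z\in Z}\xi_z$. A set $Z$ is *exact* if $\xi(Z)=\mathbf1$. The instance is *$\sigma$-balanced* if the largest entry of each vector is at most $1+\sigma$ times its smallest.

We abbreviate $\xi(Z)$ to $\xi$, with coordinates $\xi_a$. If $Z$ is not exact, then $|\xi_a-1|\ge1/T$ for some $a$, and for that $a$,
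$$\left|\frac1{1+\xi_a}-\frac12\right|=\frac{|\xi_a-1|}{2(1+\xi_a)}\ge\frac1{6T}.\tag{1}$$

**Definition 2.** An *$(r,\nu)$-gadget* for a problem consists of constants $\sigma,c>0$, depending only on $n$, and a polynomial-time map. The map sends $\sigma$-balanced vector instances of dimension $r$ to instances with $k=2$, $p=1$ and $W\le\mathrm{poly}(m,T)$, subject to two conditions.

1. There is one alternative per vector. The base depends only on $m$ and $T$. Each alternative depends only on $m$, $T$ and its own vector.
2. There is a threshold, computable from $m$ and $T$, such that exact sets are at least as good as the threshold and all other sets are worse than it by at least $cT^{-\nu}$. For PROMOTION, we instead require that exact sets make $x^*$ everyone's favorite, and that no other set makes it everyone's $cT^{-\nu}$-favorite.

Suppose $\varepsilon\le cT^{-\nu}/3$. Then an $\varepsilon$-estimate reveals whether an exact set exists. If one does, every $\varepsilon$-approximate solution is exact.

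We give a gadget with $r/\nu=\kappa$ for each row of Table 1. We use rational weights, which become integers of size $\mathrm{poly}(m,T)$ after clearing denominators.

### 3.1 AGREEMENT

**Lemma 1.** *AGREEMENT has an $(n-1,1)$-gadget under MNL and an $(n,1)$-gadget under NL.*

*Proof.* Let $C=\{x,y\}$. For MNL, put $r=n-1$ and $\zeta=1/(200n^2mT)$. Individual $a\le r$ gives weight $1$ to $x$, weight $\zeta$ to $y$, and weight $\xi_{za}$ to alternative $z$. Individual $n$ gives weight $1$ to $x$ and to $y$, and weight $\zeta$ to each alternative.

If $\zeta$ were zero, we would have
$$D=\frac r2+\sum_{a\le r}\left|\frac1{1+\xi_a}-\frac12\right|+\sum_{a<b\le r}\left|\frac1{1+\xi_a}-\frac1{1+\xi_b}\right|.$$
This is $r/2$ for exact sets and, by (1), at least $r/2+1/(6T)$ otherwise. Restoring $\zeta$ changes each probability by at most $m\zeta$, and so changes $D$ by at most $1/(100T)$. The threshold $r/2+1/(100T)$ therefore works with $c=1/7$.

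For NL, put $r=n$. The root of individual 1 has two children: $y$, with weight $1$, and a nest with weight $2$. The nest contains $x$, with weight $1$, and each alternative $z$, with weight $\xi_{z1}$. Individual $a\ge2$ has the same tree with $x$ and $y$ exchanged and with weights $\xi_{za}$.

Individual $a$ picks the unnested item with probability $1/3$ and the nested item with probability $2/(3(1+\xi_a))$. Each item is unnested for someone. Hence $D=0$ for exact sets, and $D\ge1/(9T)$ otherwise by (1). ∎

### 3.2 DISAGREEMENT

Here we need a strict maximum at which $n-1$ individuals have equal loads $\xi_a$, even though the objective rewards differences between them. We give these individuals slightly different tastes on $C$. This fixes the signs of their mutual differences, and the contributions of the two items then nearly cancel. What remains rewards equal loads, by Jensen's inequality.

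**Lemma 2.** *DISAGREEMENT has an $(n-1,2)$-gadget under MNL, and hence under NL.*

*Proof.* Put $r=n-1$. Choose rational constants $0<\theta\le1/(300n^2)$ and $\beta\in[1/4,1/2]$ such that
$$\mu:=1-\frac{\theta(r^2-1)}6=\frac{9\beta}{2(1+\beta)^2}.\tag{2}$$
For $r=1$, take $\beta=1/2$. For $r>1$, take $\beta$ slightly below $1/2$ and solve for $\theta$. Set $\sigma=\theta/2$.

The numbers $\mu_a=1-(2a-r-1)a\theta$, for $a\le r$, lie in $[1/2,3/2]$ and have mean $\mu$. Put $\omega_a=\mu_a/(r\mu)$. Write $\bar\xi=\sum_a\omega_a\xi_a$ for the resulting weighted average, and define $\bar\xi_z$ likewise. The instance has $C=\{x,y\}$ and the following weights.

| | $x$ | $y$ | alternative $z$ |
|---|---|---|---|
| individual $a\le r$ | $(1+a\theta)/2$ | $(1-a\theta)/2$ | $2\xi_{za}$ |
| individual $n$ | $1/2$ | $1/2$ | $\beta\bar\xi_z$ |

The MNL denominators are $w_a=1+2\xi_a$ and $w_n=1+\beta\bar\xi$. Balance gives $\bar\xi/2\le\xi_a\le2\bar\xi$ and $w_a/w_b\le1+\theta/2$ for all $a,b\le r$.

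First suppose that $\bar\xi\ge1/(100n)$. For $a<b\le r$, both $(1+b\theta)/(1+a\theta)$ and $(1-a\theta)/(1-b\theta)$ are at least $1+\theta/2$. Thus $P_{bx}\ge P_{ax}$ and $P_{ay}\ge P_{by}$, and this pair contributes $b\theta/w_b-a\theta/w_a$ to $D$. Also,
$$(1+r\theta)w_n\le(1+r\theta)(1+\bar\xi/2)\le1+\bar\xi\le w_a.$$
So individual $n$ is at least as likely as $a$ to choose each of $x$ and $y$, and this pair contributes $1/w_n-1/w_a$. Summing over all pairs gives
$$D=\frac r{w_n}-\sum_{a\le r}\frac{\mu_a}{w_a}=r\,\varphi(\bar\xi)-r\mu J,$$
where
$$\varphi(s)=\frac1{1+\beta s}-\frac\mu{1+2s},\qquad
J=\sum_a\frac{\omega_a}{1+2\xi_a}-\frac1{1+2\bar\xi}=\sum_a\frac{4\omega_a(\xi_a-\bar\xi)^2}{(1+2\bar\xi)^2(1+2\xi_a)}.$$
Substituting (2), we obtain
$$\varphi(1)-\varphi(s)=\frac{\beta(2-\beta)(s-1)^2}{(1+\beta)^2(1+\beta s)(1+2s)}.\tag{3}$$

Exact sets have $D=r\varphi(1)\ge r/3$, which we take as the threshold. For a set that is not exact, there are two possibilities. If $|\bar\xi-1|\ge1/(2T)$, then (3) at $s=\bar\xi$ is $\Omega(T^{-2})$. Otherwise, all $\xi_a$ are at most $3$ and some $|\xi_a-\bar\xi|$ is at least $1/(2T)$, so $J=\Omega(T^{-2})$. Since (3) and $J$ are both nonnegative, $D$ falls short of the threshold by $\Omega(T^{-2})$.

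Now suppose that $\bar\xi<1/(100n)$. Every $P_{ax}$ and $P_{ay}$ is then within $1/(40n)$ of $1/2$. Hence $D\le r/20$, which is below the threshold by more than $1/4$. ∎

### 3.3 PROMOTION

**Lemma 3.** *PROMOTION has an $(n-1,1)$-gadget under NL.*

*Proof.* Put $r=n-1$ and $C=\{x^*,y\}$. Each root has two children: one item of $C$, with weight $1$, and a nest with weight $2$ that contains all other items.

Individual $a\le r$ nests $y$, with weight $1-1/(2T)$, and gives alternative $z$ weight $\xi_{za}$. Individual $n$ nests $x^*$, with weight $1+1/(2rT)$, and gives $z$ weight $\frac1r\sum_a\xi_{za}$.

If the nested item has weight $w$ and the added alternatives have total weight $s$, its probability exceeds that of the unnested item by
$$\frac{w-s}{3(w+s)}.$$
An exact set therefore makes $x^*$ everyone's favorite. For any other set, either some $\xi_a\le1-1/T$, or $\frac1r\sum_a\xi_a\ge1+1/(rT)$. In both cases, some individual prefers $y$ and has $|w-s|\ge1/(2rT)$. Since $w\le3/2$, their margin is at least $1/(21rT)$. We may take $c=1/(30r)$. ∎

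### 3.4 From gadgets to lower bounds

Fix a row of Table 1 and its gadget, and put $L=\lceil1/\sigma\rceil$.

**Theorem 1.** *For each row of Table 1, a randomized $P$-pass scanning algorithm that returns an $\varepsilon$-estimate with probability at least $2/3$ needs $\Omega(\varepsilon^{-\kappa}/P)$ bits of memory. This holds even with $k=2$, $p=1$, $m=O(\varepsilon^{-\kappa})$ and $W\le\mathrm{poly}(1/\varepsilon)$.*

*Proof.* We reduce from set disjointness. Two players who hold subsets of a universe $U$ must exchange $\Omega(|U|)$ bits to decide, with error at most $1/3$, whether their subsets intersect (Kalyanasundaram and Schnitger, 1992; Razborov, 1992).

Let $U=\{0,\dots,N-1\}^r$ and $T=20LN$. For each element $u$ of her subset, Alice creates the vector $12LN\mathbf1+u$. For each element $u$ of his subset, Bob creates $8LN\mathbf1-u$. These vectors are $\sigma$-balanced.

Alice's entries lie in $[12LN,13LN)$ and Bob's lie in $(7LN,8LN]$. A sum can therefore equal $T\mathbf 1$ only if it uses exactly one vector from each player. So an exact set exists if and only if the subsets intersect.

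For small $\varepsilon$, take the largest $N$ with $\varepsilon\le cT^{-\nu}/3$, so that $N=\Theta(\varepsilon^{-1/\nu})$. The players exchange their set sizes to learn $m$. Each then builds their own alternatives, and they simulate the algorithm by sending its memory at most $2P$ times. With $S$ bits of memory, this gives
$$2PS+O(\log N)=\Omega(N^r)=\Omega(\varepsilon^{-\kappa}).\qquad∎$$

These instances have many alternatives. To obtain small examples, we use a padding step.

**Lemma 4.** *Let $d_1,\dots,d_m\in\{0,\dots,R-1\}^r$, let $d\in\{0,\dots,mR-1\}^r$, and let $s\in\{0,\dots,m\}$. There is a $\sigma$-balanced vector instance with $m+1$ vectors and $T=O(m^2R)$ whose exact sets are the sets $Y\cup\{m+1\}$ with $Y\subseteq\{1,\dots,m\}$, $|Y|=s$ and $\sum_{i\in Y}d_i=d$. Only its last vector depends on $d$ and $s$.*

*Proof.* Put $B=LmR$ and $T=2(m+1)B$. Take $v_i=d_i+B\mathbf1$ for $i\le m$, and $v_{m+1}=(T-sB)\mathbf1-d$. The entries of each vector are at least $B$ and differ by less than $B/L$, so the instance is balanced.

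The first $m$ vectors sum to less than $T$ in each coordinate, so an exact set must contain the last. Exactness then reads $\sum_{i\in Y}d_i+|Y|B\mathbf1=d+sB\mathbf1$. All entries of $d$ and of $\sum_{i\in Y}d_i$ lie in $[0,B)$, so this is equivalent to the two stated conditions. ∎

**Theorem 2.** *For each row of Table 1 and each $\ell\ge1$, there are a base, a list of $r\ell$ alternatives, and an accuracy $\varepsilon$ with $\varepsilon^{-\kappa}=\Theta(\ell^{2r}2^{r\ell})$ that have the following property. For every subset $Y$ of the list, some additional alternative $z$ makes $Y\cup\{z\}$ the only $\varepsilon$-approximate solution.*

*Proof.* Let the $d_i$ be the $r$ unit vectors multiplied by $1,2,\dots,2^{\ell-1}$. Their subset sums are distinct. Apply Lemma 4 with $R=2^\ell$, $d=\sum_{i\in Y}d_i$ and $s=|Y|$, so that $T=\Theta(\ell^22^\ell)$. Then apply the gadget, with $\varepsilon=cT^{-\nu}/3$. ∎

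Any scan that builds its answer by extending stored candidate sets must therefore keep all $2^{r\ell}$ of them. This is $\varepsilon^{-\kappa}$ up to logarithmic factors, although $m=O(\log(1/\varepsilon))$.

For unrestricted algorithms, we obtain a reduction.

**Theorem 3.** *Fix $n\ge2$, a row of Table 1, and $0<\alpha\le\kappa$. Suppose that $\varepsilon$-approximate solutions for $k=2$ and $p=1$ can be found in time $\varepsilon^{-(\kappa-\alpha)}$ times a polynomial in the input length. Then Subset Sum with $m$ positive integers and target $Q$ can be solved in time $Q^{1-\alpha/\kappa}\,\mathrm{poly}(m,\log Q)$.*

*Proof.* We may assume that all the integers are at most $Q$. Write each as a vector of $r$ digits in base $R=\lfloor Q^{1/r}\rfloor+1$. A subset sums to $Q$ if and only if its vector $d\in\{0,\dots,mR-1\}^r$ of digit sums satisfies $\sum_a d_aR^{a-1}=Q$.

At most $m^r$ vectors satisfy this equation, because each entry is determined modulo $R$ by the earlier ones. For each of them and each cardinality $s$, apply Lemma 4 and the gadget. Run the algorithm with $\varepsilon=cT^{-\nu}/3$ and test whether its output is exact. Since $T=O(m^2Q^{1/r})$ and $\kappa=r/\nu$, the total time is as claimed. ∎

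## 4. Approximation algorithms

We now match these bounds. Like Tomlinson and Benson, we repeatedly trim a family of candidate sets, but we use a different trimming rule for each objective.

### 4.1 Two structural lemmas

The first lemma gives a direction along which MNL disagreement never increases. It extends the original paper's observation about equally stubborn individuals to arbitrary ones.

**Lemma 5.** *Let $q,q'$ be probability vectors, and let $w,w'>0$ and $s\ge0$. Then*
$$\left\|\frac q{w+s}-\frac{q'}{w'+s}\right\|_1\le\left\|\frac qw-\frac{q'}{w'}\right\|_1.$$

*Proof.* Assume $w\le w'$, and put $E=\|w'q-wq'\|_1$. Summing coordinates shows that $E\ge w'-w$. Hence $w'\|q-q'\|_1\le E+(w'-w)\le2E$, which is an inequality of Massera and Schäffer (1958). It follows that
$$\|(w'+s)q-(w+s)q'\|_1\le E\left(1+\frac{2s}{w'}\right)\le E\left(1+\frac sw\right)\left(1+\frac s{w'}\right).$$
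Divide by $(w+s)(w'+s)$. ∎

For DISAGREEMENT, fixing the signs inside the absolute values gives a smooth lower bound on $D$. The second lemma shows that such a function can be maximized using paraboloids centered on a coarse grid.

Fix an integer $M\ge2$ and a spacing $h$ with $1/h$ a positive integer. Put $K=6nM^4$ and $\Gamma=h\mathbb Z^{n-1}\cap[0,M+1]^{n-1}$. A *probe* is a triple $(j,\tau,q)\in A\times\{\pm1\}\times\Gamma$. It gives a point $w\in\mathbb R^n$ the score
$$\Phi(w)=\tau w_j-K\|w_{-j}-q\|^2,$$
where $w_{-j}$ omits coordinate $j$.

**Lemma 6.** *Let $F(w)=\lambda_0+\sum_a\lambda_a/(c_a+w_a)$, with real $\lambda_a$ and $c_a\ge0$. Let $w\in[1,M]^n$, $G=\|\nabla F(w)\|_\infty$ and $Knh^2\le\eta\le1$. There is a probe with $\|q-w_{-j}\|_\infty\le1$ such that, for every $w'\in[1,M]^n$,*
$$\Phi(w')\ge\Phi(w)-\eta/2\quad\Longrightarrow\quad F(w')\ge F(w)-3G\eta.$$

*Proof.* If $G=0$, then $F$ is constant. Otherwise, let $g=\nabla F(w)$. Choose $j$ and $\tau$ with $\tau g_j=G$, and put $\gamma=g_{-j}/G$. Let $q$ be a grid point nearest to $w_{-j}+\gamma/(2K)$. Then $q-w_{-j}=\gamma/(2K)+e$ with $\|e\|_\infty\le h/2$, and in particular $\|q-w_{-j}\|_\infty\le1$.

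Write $\Delta=w'-w$, $s=\tau\Delta_j$ and $u=\Delta_{-j}$. We have
$$\Phi(w')-\Phi(w)=s+\gamma\cdot u+2Ke\cdot u-K\|u\|^2\le s+\gamma\cdot u-\tfrac K2\|u\|^2+2K\|e\|^2.$$
Since $2K\|e\|^2\le\eta/2$, the hypothesis implies
$$s+\gamma\cdot u\ge\tfrac K2\|u\|^2-\eta.\tag{4}$$

On the other hand,
$$F(w')-F(w)=\sum_ag_a\Delta_aR_a,\qquad R_a=\frac{c_a+w_a}{c_a+w_a'},$$
where $1/M\le R_a\le M$ and $|R_a-1|\le|\Delta_a|$. If $s\ge M^2\|u\|_1$, this sum is at least $G(s/M-M\|u\|_1)\ge0$.

Otherwise, (4) gives $|s|\le M^2\|u\|_1+\eta$, so $s^2\le2nM^4\|u\|^2+2\eta^2$. Using (4) again,
$$F(w')-F(w)\ge G\left(s+\gamma\cdot u-s^2-\|u\|^2\right)\ge-G(\eta+2\eta^2)\ge-3G\eta.\qquad∎$$

### 4.2 Trimming candidate sets

The *type* of an alternative is the list of its $n$ parents, so there are at most $p^n$ types. Treating the types separately will remove $p$ from the exponent. For a set $Y$ of one type, let $t_a(Y)$ be its total weight for individual $a$.

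Fix a type and a set $Z\subseteq\overline C$. Let $v_a$ be the type's parent in the tree of $a$. Let $c_a\ge0$ be the total weight of those children of $v_a$ that lead to an item of $C\cup Z$. For every nonempty $Y$ of this type that is disjoint from $Z$,
$$P_{ax}(Z\cup Y)=\begin{cases}\pi_{ax}\,\dfrac{c_a}{c_a+t_a(Y)}&\text{if $x$ is below $v_a$},\\[2mm] \pi_{ax}&\text{otherwise},\end{cases}\tag{5}$$
where the numbers $\pi_{ax}>0$ do not depend on $Y$. Indeed, all such $Y$ leave the same internal nodes in the tree, so only the step at $v_a$ varies. Letting $t_a$ tend to zero shows that $\sum_{x\in C}\pi_{ax}\le1$. We measure the share of $Y$ by
$$\rho(Y,Z)=\sum_a\frac{t_a(Y)}{c_a+t_a(Y)}\le n.$$

We regard each problem as maximizing a real function $f$. For AGREEMENT, $f=-D$, and for DISAGREEMENT, $f=D$. For PROMOTION, let $A^*$ be the individuals won by an optimal solution. We may assume $A^*\ne\emptyset$ and $k\ge2$, and we set
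$$f=\min_{a\in A^*,\ x\in C\setminus\{x^*\}}\ln\frac{P_{ax^*}}{P_{ax}}.$$
The optimal solution has $f>0$. Any set with $f\ge-\varepsilon$ is $\varepsilon$-approximate, because $P_{ax}-P_{ax^*}\le1-e^{-\varepsilon}\le\varepsilon$ for $a\in A^*$. Our algorithms do not need to know $A^*$.

**Lemma 7.** *Fix a row of Table 1 and $0<\delta\le1/2$. Let $\mathcal S$ be a family of sets, all of one type. Using only the base and the vectors $t(Y)$, one can select a subfamily $\mathrm{Trim}(\mathcal S)$ of size $O(\delta^{-\kappa}\log^n(mW))$ with the following properties. It contains $\emptyset$ if $\mathcal S$ does. For every nonempty $Y\in\mathcal S$ and every $Z$ disjoint from all members of $\mathcal S$, it contains a set $Y'$ with $t(Y')\ge t(Y)/2$ and*
$$f(Z\cup Y')\ge f(Z\cup Y)-3n\delta\,\rho(Y,Z).$$

*Proof.* For MNL AGREEMENT, first rescale each individual's weights so that they sum to $1$ on $C$. In all cases, sort the nonzero vectors $t(Y)$ into the boxes $\prod_a[2^{i_a},2^{i_a+1})$. At most $O(\log^n(mW))$ boxes are occupied. We select $O(\delta^{-\kappa})$ sets per box and find $Y'$ in the box of $Y$, which ensures $t(Y')\ge t(Y)/2$.

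Write $t=t(Y)$, $t'=t(Y')$ and $\rho=\rho(Y,Z)$. Through (5), $f$ is a function of the weight vector, and it is $n$-Lipschitz in each $\ln(c_a+t_a)$. Suppose a vector $\hat t$ satisfies $\hat t_a\ge t_a$ and $|t_a'-\hat t_a|\le\delta t_a$ in every coordinate where it differs from $t'$. Since $|\ln(1+s)|\le2|s|$ for $|s|\le1/2$,
$$f(t')\ge f(\hat t)-2n\delta\rho.\tag{6}$$

*NL AGREEMENT.* Group the sets in a box by the $n$ integers $\lfloor t_a/(\delta2^{i_a})\rfloor$, and keep one set per group. Apply (6) with $\hat t=t$.

*PROMOTION.* Group by these integers for $a\ge2$ only. From each group, keep a set with largest $t_1$ and a set with smallest $t_1$. By (5), $f$ is nonincreasing in $t_1$ if $x^*$ is below $v_1$, and nondecreasing otherwise. So for one of the two kept sets, $\hat t=(t_1',t_2,\dots,t_n)$ satisfies $f(\hat t)\ge f(t)$. Apply (6).

*MNL AGREEMENT.* Let $j$ minimize $i_j$. Group by the $n-1$ integers $\lfloor(t_a-t_j)/(\delta2^{i_a})\rfloor$ for $a\ne j$, each of which takes $O(1/\delta)$ values. From each group, keep a set with largest $t_j$. Put $\hat t=t+(t_j'-t_j)\mathbf1$. After our rescaling, individual $a$'s choice probabilities on $C$ form a probability vector divided by $c_a+t_a$. Lemma 5 therefore gives $f(\hat t)\ge f(t)$. Apply (6).

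*DISAGREEMENT.* Rescale the box to $[1,2)^n$. Use probes with $M=2$, $\eta=\delta$ and $1/h=\lceil\sqrt{Kn/\delta}\,\rceil$. There are $O(\delta^{-(n-1)/2})$ of them. For each probe, keep a set of highest score in the box.

To analyze this rule, fix the sign of every term of $D$ as it is at $t$. By (5), this gives a function
$$F(t')=\lambda_0+\sum_a\frac{\lambda_a}{c_a+t_a'},\qquad|\lambda_a|\le(n-1)c_a,$$
with $F\le D$ everywhere and $F(t)=D(t)$. Rescaling preserves the form of $F$. In the rescaled coordinates,
$$G=\max_a\frac{2^{i_a}|\lambda_a|}{(c_a+t_a)^2}\le n\rho.$$
Lemma 6 now supplies a kept set with $D(t')\ge F(t')\ge D(t)-3n\delta\rho$. ∎

### 4.3 One pass with optimal memory

The loss in Lemma 7 is proportional to the share of the set being replaced. As a result, many disjoint blocks of alternatives can be trimmed for the price of one.

> **Algorithm 1.** One-pass $\varepsilon$-estimate.
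>
> 1. Put $H=\lceil\log_2m\rceil$ and $\delta=\varepsilon/(6n^2p^nH)$.
> 2. For each type, assign its alternatives, in order of arrival, to the leaves of a complete binary tree of height $H$. The leaf of $z$ holds the family $\{\emptyset,\{z\}\}$. Leaves left unused at the end hold $\{\emptyset\}$.
> 3. Once two siblings hold families $\mathcal S_1$ and $\mathcal S_2$, give their parent $\mathrm{Trim}\{Y_1\cup Y_2:Y_1\in\mathcal S_1,\,Y_2\in\mathcal S_2\}$. Discard $\mathcal S_1$ and $\mathcal S_2$.
> 4. Try every union of one set from each root. Report the best value of $D$, or the largest number of $\varepsilon$-favorites.

**Theorem 4.** *For fixed $n$ and $p$ and each row of Table 1, Algorithm 1 deterministically computes an $\varepsilon$-estimate in one pass with $O(\varepsilon^{-\kappa}\log^{2n+2}(mW))$ bits of memory.*

*Proof.* We transform an optimal solution into one that step 4 considers. We work one type at a time, moving up its binary tree one level at a time.

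Consider a level, and let $Y_1,Y_2,\dots$ be the parts of the current solution under its nodes. By induction, each part belongs to the untrimmed family of its node. Replace the nonempty parts one after another using Lemma 7, with $Z$ equal to the rest of the current solution.

Every replacement retains at least half of the weight in each coordinate. Hence, when $Y_i$ is replaced,
$$c_a+t_a(Y_i)\ge\tfrac12\sum_lt_a(Y_l).$$
The shares $\rho$ on this level therefore sum to at most $2n$, and $f$ falls by at most $6n^2\delta$. Over all levels and types, it falls by at most $\varepsilon$.

Every step uses only the vectors $t(Y)$, and the zero vector identifies the empty set. At most $O(H)$ families are stored at once. Each has $O(\delta^{-\kappa}\log^n(mW))$ vectors of $O(\log(mW))$ bits. The bound follows from $\kappa\le n$. ∎

If each vector is stored together with its set, Algorithm 1 also returns an $\varepsilon$-approximate solution. By Theorem 2, the number of sets that it keeps is optimal up to logarithmic factors.

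### 4.4 Matching running times for one nest

**Theorem 5.** *For fixed $n$, $p=1$, and each row of Table 1, an $\varepsilon$-approximate solution can be found deterministically in time $\varepsilon^{-\kappa}$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

The difficulty is in DISAGREEMENT, where comparing every candidate with every probe would square the cost. Rounding partial sums to the grid would also fail, since it introduces error of order $\sqrt\varepsilon$. We instead allow arbitrary jumps between grid points and charge for them quadratically, so that rounding errors cancel to first order.

*Proof.* There is only one type. For AGREEMENT and PROMOTION, start from $\{\emptyset\}$. For each alternative in turn, extend every stored set with and without it, and trim with $\delta=\varepsilon/(3n^2m)$. Each trim requires only sorting and loses at most $3n^2\delta$. This proves the theorem for these problems.

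For DISAGREEMENT, test $\emptyset$ separately, and suppose that an optimal set $Z^*$ is nonempty. Try every nonempty $Z$ with $|Z|\le n$. One choice is a subset of $Z^*$ that contains a heaviest member of $Z^*$ for each individual. We analyze that choice.

Define $c_a>0$ as in (5), which now holds for $Y=\emptyset$ as well. Discard every alternative whose weight exceeds $c_a$ for some $a$. This discards no member of $Z^*$. Each set $Y$ of remaining alternatives outside $Z$ gives a point
$$w(Y)=\big(1+t_a(Y)/c_a\big)_{a\in A}\in[1,M]^n,\qquad M=m+1.$$
Fixing signs at $Y^*=Z^*\setminus Z$ gives a lower bound $\lambda_0+\sum_a\lambda_a/w_a$ on $D$. It is tight at $w(Y^*)$ and has $G\le n$.

Put $\eta=\varepsilon/(3n)$ and $1/h=\lceil m\sqrt{2Kn/\eta}\,\rceil$. By Lemma 6, it suffices to find, for each probe, a set whose score is at least $\Phi(w(Y))-\eta/2$ for every $Y$ with $\|q-w_{-j}(Y)\|_\infty\le1$. We then add $Z$ to each of these sets and return the best one found.

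Fix $j$ and $\tau$. Let $x_i$ and $y_i$ be the contributions of the $i$th remaining alternative to $w_{-j}$ and $\tau w_j$, padded with zeros so that $i$ runs from $1$ to $m$. A *path* consists of bits $b_1,\dots,b_m$, which specify a set $Y$, and points $q_0=\mathbf1,q_1,\dots,q_m$ of $\Gamma$. Its value is
$$\tau+\sum_ib_iy_i-Km\sum_i\|e_i\|^2,\qquad e_i=q_i-q_{i-1}-b_ix_i.$$
The $e_i$ sum to $q_m-w_{-j}(Y)$. If $\bar e$ is their mean, the value therefore equals
$$\Phi(w(Y))-Km\sum_i\|e_i-\bar e\|^2,\tag{7}$$
where $\Phi$ belongs to the probe $(j,\tau,q_m)$. In particular, the value of a path never exceeds the score of its set.

Conversely, take $Y$ and $q\in\Gamma$ with $\|q-w_{-j}(Y)\|_\infty\le1$. Let $q_i$ be a grid point nearest to
$$\mathbf1+\sum_{l\le i}b_lx_l+\frac im\big(q-w_{-j}(Y)\big)\in[0,M+1]^{n-1}.$$
This path starts at $\mathbf 1$, ends at $q$, and has $\|e_i-\bar e\|_\infty\le h$. By (7), its value is at least $\Phi(w(Y))-Knm^2h^2\ge\Phi(w(Y))-\eta/2$. A best path to $q$ therefore gives the set that we need.

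Best paths to all endpoints satisfy
$$V_i(q)=\max_{b\in\{0,1\},\ q'\in\Gamma}\Big\{V_{i-1}(q')+by_i-Km\|q-bx_i-q'\|^2\Big\},$$
with $V_0(\mathbf1)=\tau$ and $V_0=-\infty$ elsewhere. For fixed $b$, the penalty is a sum over coordinates, so we can maximize over one coordinate of $q'$ at a time. After expanding the square, the task on each grid line is to evaluate the upper envelope of lines with sorted slopes at sorted points. This takes linear time (Felzenszwalb and Huttenlocher, 2012).

Each $V_i$ thus costs $O(|\Gamma|)$ operations on rationals of polynomial length, and stored maximizers recover the sets. Finally, $|\Gamma|=m^{O(n)}\varepsilon^{-(n-1)/2}$, and there are $O(m^n)$ choices of $Z$. ∎

## 5. Discussion

The three objectives have different costs because they have different shapes near an optimum. A minimum of $D$ can sit at a corner of the absolute values, where errors are felt to first order. At a maximum, $D$ is supported from below by a smooth function, and a grid of spacing $\sqrt\varepsilon$ is enough. Promotion and MNL agreement each save one dimension through monotonicity, while a single nest removes that saving for agreement.

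Our memory bounds are tight up to logarithmic factors for fixed $n$ and $p$. Our claim about time is weaker: Theorem 3 is a reduction, so the exponents in Theorem 5 are shown optimal only if Subset Sum has no $Q^{1-\Omega(1)}\mathrm{poly}(m)$ algorithm. We also made no attempt to optimize the polynomial factor in Theorem 5, whose degree grows with $n$. The best running time for $p\ge2$ remains open, as do the corresponding exponents for the context-dependent random utility model.
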